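# Metric Learning from Preference Comparisons on Item Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ideal point model, users share an unknown Mahalanobis distance on $\mathbb R^d$, and each favors the items nearest to a private ideal point. Earlier work showed that $d$ comparisons per user can be useless for generic items, while far fewer suffice for items on low-dimensional subspaces. We determine the number needed when the items lie on a curved manifold. For a generic $r$-dimensional manifold and an arbitrary population of ideal points and noise levels, $\Theta(d^{1/(r+1)})$ comparisons per user are necessary and sufficient to identify the metric, with absolute constants. A curve of items therefore requires about $\sqrt d$ comparisons, and a bounded number suffices exactly when $r=\Omega(\log d)$. Below the threshold, any two metrics can produce identical response distributions, even under randomized and adaptive questioning. Above it, an explicit procedure recovers the metric from the users who give intransitive answers.

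## 1 Introduction

Preferences carry information about perceived similarity. In the ideal point model (Coombs, 1950), items are vectors in $\mathbb R^d$, and a user with ideal point $u$ favors $x$ over $x'$ when
$$\|x-u\|_M<\|x'-u\|_M .$$
The matrix $M$ is common to all users. Learning it aligns a given embedding with human judgment. Canal et al. (2022) showed that $M$ can be learned together with all ideal points from $O(d)$ comparisons per user. For modern embeddings, this is too much to ask of one person.

Wang, So and Korlakai Vinayak (2024) asked whether $o(d)$ comparisons can suffice. They proved that for generic items, the answers to $d$ comparisons per user are compatible with every metric. They then appealed to the low intrinsic dimension of real data, and showed that $r+1$ unquantized comparisons suffice for items on a rich enough union of $r$-dimensional subspaces.

This leaves two gaps. Their algorithm needs exact flatness, whereas the manifold hypothesis (Fefferman et al., 2016) concerns curved sets, whose small pieces may already span $\mathbb R^d$. Their impossibility proof chooses each user's alternative ideal point after seeing that user's questions, so it does not cover questions assigned at random. We therefore ask:

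> *How many comparisons per user identify the metric when the items lie on an $r$-dimensional manifold and the users are sampled from an unknown population?*

The answer is $\Theta(d^{1/(r+1)})$. So $o(d)$ comparisons suffice on a generic manifold of any positive dimension. However, the dependence on $r$ is the reverse of that for subspaces: low intrinsic dimension makes the problem harder.

**Contributions.**

1. We prove that with at most $d^{1/(r+1)}/250$ comparisons per user, any two metrics can generate exactly the same distribution of responses (Section 3).
2. We find the thresholds in two neighboring settings: finite generic item sets, and manifolds on which ideal points may depend on the questions (Section 4).
3. We give a non-adaptive algorithm that asks at most $2500\,d^{1/(r+1)}$ binary comparisons per user and is consistent for every population (Section 5).

The resulting per-user budgets are as follows. All entries hold for unquantized measurements, and the last also holds for noisy binary responses.

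| Items | Ideal points may depend on the questions | Users sampled from a population |
|---|---|---|
| Finite, generic, quadratically spanning | $d+1$ (Wang et al., 2024) | $\lfloor d/2\rfloor+1$ |
| Generic $r$-dimensional manifold | $\Theta(d/r)$ | $\Theta(d^{1/(r+1)})$ |

### 1.1 Related work

Simultaneous metric and preference learning was introduced by Xu and Davenport (2020) and extended to crowds by Canal et al. (2022). The closest work is Wang et al. (2024). On a generic manifold, these papers give an upper bound of $d+1$ unquantized comparisons and no lower bound for sampled users.

Identification from sampled users is well studied when the alternatives vary in every direction. Merlo and de Paula (2017) identify a weighted Euclidean distance from vote shares in that setting. Ge et al. (2026) identify a population of linear utilities from two comparisons per user, assuming that every direction is available as a query. Gaillac and Gautier (2021) allow limited variation but restrict the population. Aiyer and Shao (2026) find the per-user budget for ranking by average utility, with bounded utilities and a known noise level. Here the items have low dimension and the population is unrestricted. The last step of our algorithm linearizes choice probabilities at indifference, an idea we take from Fox et al. (2012).

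Our lower bound is related to a classical phenomenon: without integrability, the marginal laws of three variables need not determine the mean of their sum (Simons, 1977; Chen and Shepp, 1983; Puccetti et al., 2019). Whitmeyer (2026) treats higher-order marginals of finitely many variables, and the splitting of a sum into two halves in our Proposition 2 appears there. On a manifold we must match a continuum of overlapping marginals at once. For this we combine Whitney-type partitions of unity for slowly varying norms (Hörmander, 1983, §1.4) with a counting argument from o-minimal geometry.

## 2 Preliminaries

**The ideal point model.** Let $d\ge2$ and $1\le r\le d$. For a positive-definite matrix $M$, put
$$\psi_M(x,x';u)=\|x-u\|_M^2-\|x'-u\|_M^2 .$$
A user has an ideal point $u\in\mathbb R^d$ and a *sensitivity* $\beta>0$, the inverse of their noise level. An *unquantized measurement* is the number $\beta\psi_M(x,x';u)$. A *binary response* $Y\in\{-1,+1\}$ satisfies
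$$\Pr[Y=y]=f\big(y\,\beta\psi_M(x,x';u)\big),$$
independently across questions given the user. Wang et al. (2024) consider the case $\beta\equiv1$.

**Assumption 1.** The link $f:\mathbb R\to(0,1)$ is increasing and $C^3$, with $f(z)=1-f(-z)$, $f'(0)>0$, and $f(-z)=O(1/z)$ as $z\to\infty$.

The logistic and probit links qualify. Our algorithm does not need to know $f$.

A *population* is any probability law $\mu$ of $(\beta,u)$. Users are independent draws from $\mu$. Since $\beta$ is unknown, $M$ can be learned only up to scale.

**Definition 1.** The *budget* $m^*(\mathcal X)$ of an item set $\mathcal X$ is the least $m$ with the following property. If $(M,\mu)$ and $(M',\mu')$ give the same law of responses to every list of $m$ pairs of items, then $M'$ is proportional to $M$.

**Item manifolds.** Let $T\subset[0,1]^r$ be a finite union of disjoint closed cubes with nonempty interiors. An *item manifold* is a set $\mathcal X=\Phi(T)\subset\mathbb R^d$, where $\Phi$ is a known map that is real-analytic near $T$. Self-intersections are allowed.

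**Definition 2.** A property holds for a *generic* $r$-dimensional item manifold if there is $D_0=D_0(r,d)$ such that the following is true. For every $T$, every analytic $\Phi_0$ and every $D\ge D_0$, the property holds for $\Phi=\Phi_0+P$, for Lebesgue-almost every polynomial map $P$ of degree at most $D$.

For example, $\Phi_0$ may send each cube into a subspace. Generic manifolds thus include arbitrarily slight bendings of subspace clusters.

**Notation.** Let $\mathcal Q=\mathrm{Sym}(\mathbb R^d)\oplus\mathbb R^d$, with Euclidean norm $|\cdot|$, and let $\pi:\mathcal Q\to\mathbb R^d$ be the projection. Put $\tilde x=xx^\top\oplus x$. We identify $g=A\oplus v\in\mathcal Q$ with the function
$$g(x)=\langle\tilde x,g\rangle=x^\top Ax+v^\top x .$$
As in Canal et al. (2022), measurements are linear in the user's *score* $g=\beta M\oplus(-2\beta Mu)$:
$$\beta\psi_M(x,x';u)=g(x)-g(x').$$
All scores lie in the $(d+1)$-dimensional space $W_M=\mathbb RM\oplus\mathbb R^d$.

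## 3 An impossibility result

**Theorem 1.** *Let $m,s\ge1$ be integers with $250\,sm\le d^{1/(r+1)}$. On a generic $r$-dimensional item manifold, the following holds for all positive-definite $M^+$ and $M^-$. There are populations $\mu^+$ and $\mu^-$ such that, for every list of $m$ item pairs, the vector*
$$\big(\beta\,\psi_{M^\pm}(x_i,x_i';u)\big)_{i\le m},\qquad(\beta,u)\sim\mu^\pm,$$
*has the same law for both signs. The populations can be chosen to satisfy either of the following:*

1. *$\beta\ge1$ and $\mathbb E|u|^s<\infty$;*
2. *$\beta\equiv1$.*

The proof is in Appendix B. The same two populations work for all lists, including lists of arbitrarily close items.

It follows that binary responses have the same law under any link, and so do noiseless ones. Adaptivity does not help with binary responses, because the probability of a sequence of answers depends only on the $m$ questions asked along that sequence. Hence no number of users distinguishes $M^+$ from $M^-$ better than chance.

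The exponent has a simple heuristic explanation. A linear function on $\mathbb R^d$ can be made to vanish to order $k$ at $m$ points of the manifold as long as $m(k/r)^r$ is at most about $d$. Add a large multiple $1/\varepsilon$ of this function to a user's score. It overwhelms the rest of the score outside $m$ windows of radius $\varepsilon^{1/k}$, so such users let us alter the response law inside those windows alone. There are about $\varepsilon^{-rm/k}$ choices of windows. Correcting a discrepancy of size $\varepsilon$ in all of them costs population mass $\varepsilon^{1-rm/k}$. This is summable over scales when $k/r$ exceeds $m$, which requires $d$ to be about $m^{r+1}$.

## 4 Exact recovery from unquantized measurements

We next separate the effects of sampling the users and of having a continuum of items. In this section, measurements are unquantized and $\beta\equiv1$. Proofs are in Appendix C.

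### 4.1 Finite item sets

We use two notions from Wang et al. (2024). A set $\mathcal X$ has *generic pairwise relations* if the differences $x-x'$ along any forest with at most $d$ edges are linearly independent. It *quadratically spans* $\mathbb R^d$ if the differences $\tilde x-\tilde x'$ span $\mathcal Q$.

**Proposition 2.** *Let $\mathcal X$ be finite with generic pairwise relations. If $2m\le d$, the conclusion of Theorem 1 holds on $\mathcal X$ for every $s$. If $2m>d$ and $\mathcal X$ quadratically spans $\mathbb R^d$, the laws of $m$ measurements determine $M$.*

On a finite generic set, random assignment therefore saves only a factor of two.

### 4.2 Ideal points that depend on the questions

If users choose which questions to answer, different lists reach different populations. The appropriate formulation is then that of Wang et al. (2024), in which each ideal point is a free parameter.

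**Proposition 3.** *On a generic $r$-dimensional item manifold:*

1. *If $2m(r+1)\le d$, any $m$ measurements from a user are compatible with every metric, for a suitable ideal point.*
2. *If $m\ge\lceil d/r\rceil+1$, there are $d(d+1)/2$ lists of $m$ pairs whose measurements determine $M$, whatever the ideal points of the users who answer them.*

## 5 Approximate recovery from binary responses

When two items are close, a user's mean response is nearly linear in their score. Averaging over users would give $\mathbb E[g]$, whose matrix part is proportional to $M$. But this mean need not exist, and Theorem 1 exploits that failure.

**Screening algorithm.** We first filter the users. A user with a large score rarely gives cyclic answers on three random items. Keeping only the users who do so repeatedly makes the mean finite, and it leaves their shared metric unchanged. The difficulty is that a large score can be nearly constant on parts of the manifold.

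Put $k=\lceil16\,d^{1/(r+1)}\rceil$. Fix $2d^2+1$ *panels*, each consisting of $49k$ closed cubes in $T$ with nonempty interiors. All these cubes are pairwise disjoint. Let $L=\dim\mathcal Q$, and choose interior points $y_1,\dots,y_L$ of $T$ such that the linear map
$$\mathcal Dg=\big(\partial_1(g\circ\Phi)(y_l)\big)_{l\le L}$$
is invertible. Such points exist generically, by Lemma A.2.

> **Algorithm 1: Metric learning by screening**
>
> **Input:** $K$ users, split evenly among the pairs $(b,l)$, where $b$ is a panel and $l\le L$. Set $h=K^{-1/6}$.
>
> *Stage 1: questions for a user assigned to $(b,l)$*
>
> 1. For each cube of panel $b$, draw three independent uniform points, with images $x,x',x''$ under $\Phi$. Ask $(x,x')$, $(x',x'')$ and $(x'',x)$. The user *passes* if all these answers, over all cubes, are $+1$.
> 2. Ask $(\Phi(y_l+he_1),\Phi(y_l-he_1))$ and receive $Y$. Record $Z=Y/h$ if the user passed, and $Z=0$ otherwise.
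>
> *Stage 2: reconstruction*
>
> 3. Let $\bar Z_{b,l}$ be the average record of group $(b,l)$. Let $\hat M_b$ be the matrix part of $\mathcal D^{-1}(\bar Z_{b,l})_{l\le L}$, scaled to unit Frobenius norm if it is nonzero.
>
> **Output:** the $\hat M_b$ whose median distance to all the estimates is smallest. Call it $\hat M$.

Each user answers $147k+1\le2500\,d^{1/(r+1)}$ questions.

### 5.1 Recovery guarantees

Let $w_b(g)$ be the probability that a user with score $g$ passes panel $b$.

**Proposition 4.** *On a generic item manifold, the following holds for every positive-definite $M$. All but fewer than $d^2$ of the panels satisfy*
$$\sup_{g\in W_M}|g|^3\,w_b(g)<\infty .$$

**Theorem 5.** *On a generic $r$-dimensional item manifold, the following holds under Assumption 1. For every positive-definite $M$ and every compact $\mathcal K\subset(0,\infty)\times\mathbb R^d$, there is a constant $C$ with this property. For every population $\mu$, every $K\ge C$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
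$$\Big\|\hat M-\frac M{\|M\|_F}\Big\|_F\le\frac C{\mu(\mathcal K)}\cdot\frac{\sqrt{\log(2/\delta)}}{K^{1/3}} .$$

Proofs are in Appendix D. The bound does not depend on how the users outside $\mathcal K$ are distributed.

Every population gives positive mass to some compact set. So the algorithm is always consistent, and its questions identify $M$ up to scale. Binary responses can also be simulated from unquantized ones. Together with Theorem 1 for $s=1$, this gives our main result.

**Corollary 6.** *For a generic $r$-dimensional item manifold $\mathcal X\subset\mathbb R^d$,*
$$\tfrac1{250}\,d^{1/(r+1)}<m^*(\mathcal X)\le2500\,d^{1/(r+1)} .$$
*This holds for noisy binary responses and for unquantized measurements, whether sensitivities vary across users or all equal $1$.*

**Remark 1.** If $\mathbb E|g|<\infty$ is known in advance, screening is unnecessary. By dominated convergence as $h\to0$, step 2 alone then identifies $M$ up to scale. Thus, for noisy responses, the budget in Corollary 6 is the cost of not ruling out nearly noiseless users or heavy-tailed ideal points. For noiseless responses $\beta$ plays no role, and Theorem 1(1) shows that assuming any fixed number of moments of $u$ does not remove the lower bound.

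## 6 Conclusion and future work

The per-user budget on a generic $r$-dimensional manifold is $\Theta(d^{1/(r+1)})$. Subspace structure is therefore not needed for a sublinear budget when users are sampled. On the other hand, the dimension-free budget available on subspaces is lost under arbitrarily slight bending.

The threshold concerns exact identification, so it does not exclude approximate recovery near subspaces, which Wang et al. (2024) observed empirically. We have not optimized the numerical constants, and we do not claim that $C$ in Theorem 5 is polynomial in $d$. We leave open the optimal number of users, a matching upper bound for noiseless binary responses, and whether Theorem 1 holds with bounded ideal points.

---

# Supplementary Material

Constants $C,c>0$ may change between lines. They may depend on fixed objects such as $d$, $r$, $\Phi$ and the metrics, but never on the scales $\varepsilon,\eta,t,h$. We write $\mathcal P_D$ for the polynomials on $\mathbb R^r$ of degree at most $D$, with the Euclidean norm of their coefficients, and we put $\tilde\Phi=\Phi\Phi^\top\oplus\Phi$. Functions analytic near $T$ are extended smoothly to $\mathbb R^r$ by a fixed cutoff. Fourier transforms are $\hat\lambda(\xi)=\int e^{i\langle\xi,g\rangle}\,d\lambda(g)$.

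## A Auxiliary results

"Definable" means definable in the o-minimal structure $\mathbb R_{\rm an}$. This covers every set described by a first-order formula in polynomials and analytic functions restricted to compact cubes. We use three known facts.

- **(F1)** (van den Dries, 1998.) Definable maps do not increase dimension, and taking closures preserves it. A definable family with base of dimension $a$ and fibres of dimension at most $b$ has dimension at most $a+b$. Definable sets of less than full dimension are Lebesgue-null. A definable family of nonempty sets has a definable choice function.
- **(F2)** Consider a definable family of subsets of a fixed bounded set, each of dimension at most $p$. There is $C$ such that each member is covered by $C\eta^{-p}$ sets of diameter at most $\eta$, for all $\eta\in(0,1]$. This follows from the uniform $C^1$ parametrization theorem of Pila and Wilkie (2006).
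- **(F3)** The volume of the members of a definable family of bounded sets is a function definable in $\mathbb R_{\rm an,exp}$ (Comte et al., 2000). Every subset of $\mathbb R$ definable in that structure is a finite union of points and intervals (van den Dries and Miller, 1994).

**Lemma A.1.** *Let $n\ge1$, $k\ge0$ and $\nu=rn(k+1)$. For any $z_1,\dots,z_n\in[0,1]^r$ and any smooth $F$, some $HF\in\mathcal P_\nu$ has the same derivatives as $F$ up to order $k$ at each $z_i$, and $\|HF\|\le C\|F\|_{C^\nu}$. The constant does not depend on the points.*

*Proof.* In each variable, take Hermite interpolation at the $n$ coordinates of the points, each repeated $k+1$ times. Let $H$ be the tensor product of these operators. In Newton's form, the coefficients of $HF$ are mixed divided differences. By the Hermite–Genocchi formula, they are bounded by $\|F\|_{C^\nu}$. ∎

**Lemma A.2.** *For generic $\Phi$, no nonzero $g\in\mathcal Q$ has $\partial_1(g\circ\Phi)\equiv0$ on $T$.*

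*Proof.* Take $L+1$ points on a segment in $T$ parallel to $e_1$. For $D\ge L$, the map from $P$ to the values of $\Phi$ at these points is an affine surjection. Polynomials of degree at most two on $\mathbb R^d$ form a space of dimension $L+1$, so almost no $(L+1)$-tuple lies in the zero set of a nonzero one. Hence $g\circ\Phi$ is nonconstant on the segment for every $g\ne0$. ∎

**Lemma A.3.** *Suppose $n\big(\binom{k+r}r+r\big)\le d$. For generic $\Phi$, there is $C$ such that every functional*
$$\zeta(F)=\sum_{i\le n}\sum_{|\alpha|\le k}a_{i\alpha}\,\partial^\alpha F(z_i),\qquad z_i\in T,$$
*satisfies $|\zeta(F)|\le C|\zeta(\Phi)|\,\|F\|$ for all $F\in\mathcal P_D$, and $|\zeta(\tilde\Phi)|\le C|\zeta(\Phi)|$.*

*Proof.* Take $D\ge rn(k+1)$. Let $\mathcal F$ be the span of $\mathcal P_D$ and the coordinates of $\Phi_0$, with any Euclidean norm. Let $\mathcal Z\subset\mathcal F^*$ be the closure of the set of such functionals. It is a definable cone of dimension at most $d$.

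By Lemma A.1, $\zeta(F)=\zeta(HF)$, so $\|\zeta\|\le C\|\zeta|_{\mathcal P_D}\|$. This inequality passes to the closure. Thus, for each unit $\zeta\in\mathcal Z$, the equation $\zeta(\Phi_0+P)=0$ confines $P$ to an affine subspace of codimension $d$. The unit sphere of $\mathcal Z$ has dimension at most $d-1$. By (F1), almost every $P$ lies in none of these subspaces.

For such $P$, compactness of the sphere gives $\|\zeta\|\le C|\zeta(\Phi)|$, which is the first claim. The second follows by applying the first to the coordinates of $H\tilde\Phi$. ∎

## B Proofs for Section 3

We prove a general statement and then apply it to manifolds.

**Theorem B.1.** *Let $\Sigma\subset\mathcal Q$ be a nonempty definable set of dimension at most $p$, closed under multiplication by real scalars. Let $(J_S)$ be a definable family of subspaces of $\mathcal Q$, indexed by a bounded definable set. Let $s\ge1$ and $\kappa>20sp$ be integers. Suppose that:*

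- *(a) For each $\xi\in\Sigma$ there is $S$ such that $\operatorname{dist}(\xi,J_{S'})\le C|\pi\xi|\,|S-S'|^\kappa$ for all $S'$.*
- *(b) $|\zeta|\le C|\pi\zeta|$ for all $S,S'$ and all $\zeta\in J_S+J_{S'}$.*

*Then for any symmetric $M^\pm$ there are random elements $g^\pm=\beta^\pm M^\pm\oplus v^\pm$, with $\beta^\pm\ge1$, whose characteristic functions agree on $\Sigma$. One can arrange either $\mathbb E|v^\pm/\beta^\pm|^s<\infty$ or $\beta^\pm\equiv1$.*

Throughout its proof, put
$$L_S=\pi J_S,\qquad\Sigma_1=\{\xi\in\Sigma:|\pi\xi|\le1\},\qquad X=\pi\Sigma_1,\qquad\theta=\frac1{20s}>\frac p\kappa .$$

### B.1 A partition of unity with few pieces

**Lemma B.2.** *For each $\varepsilon\in(0,\frac12]$ there are at most $C\varepsilon^{-\theta}$ indices $S_j$, and finite positive measures $\omega_j^\pm$ on $\mathbb R^d$, such that:*

1. *$\sum_j(\hat\omega_j^+-\hat\omega_j^-)=1$ on $X$;*
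2. *$\hat\omega_j^\pm(y)=0$ unless $\operatorname{dist}(y,L_{S_j})\le C\varepsilon$;*
3. *$\int(1+\varepsilon|v|)^s\,d\omega_j^\pm(v)\le C$.*

*Proof.* **Step 1: local norms.** Let $\eta=\varepsilon^{1/\kappa}$, and define norms on $\mathbb R^d$ by
$$N_S(y)=\varepsilon|y|+\sup_{S'}\frac{\operatorname{dist}(y,L_{S'})}{(1+|S-S'|/\eta)^\kappa},\qquad\|y\|_x=\sup_S\frac{N_S(y)}{N_S(x)+\varepsilon}.$$
We have $N_S(y)\le2|y|$, and $N_{S'}\le2^\kappa N_S$ whenever $|S-S'|\le\eta$. Also $\|x\|_x\le1$ and $\|y\|_x\le2|y|/\varepsilon$.

By (a), each $x\in X$ has an index $S(x)$ with $N_{S(x)}(x)\le C\varepsilon$. Therefore
$$\operatorname{dist}(y,L_{S(x)})\le N_{S(x)}(y)\le C\varepsilon\|y\|_x. \tag{1}$$
If $\|x'-x\|_x\le\frac12$, then $|N_S(x')-N_S(x)|\le\frac12(N_S(x)+\varepsilon)$ for all $S$. Hence
$$\|x'-x\|_x\le\tfrac12\quad\Longrightarrow\quad\tfrac23\|\cdot\|_x\le\|\cdot\|_{x'}\le2\|\cdot\|_x. \tag{2}$$

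**Step 2: counting the norms.** For each $x$, there are indices $S^1,\dots,S^d$ such that
$$\|y\|_x\le2d\max_{i\le d}\frac{N_{S^i}(y)}{N_{S^i}(x)+\varepsilon}\qquad\text{for all }y. \tag{3}$$
To see this, let $\mathcal A$ be the union over $S$ of the dual unit balls of the norms $N_S/(N_S(x)+\varepsilon)$. Then $\|y\|_x=\sup_{a\in\mathcal A}|a^\top y|$. Choose $a_1,\dots,a_d\in\mathcal A$ whose absolute determinant is at least half the supremum. By Cramer's rule, each $a\in\mathcal A$ has coefficients of modulus at most $2$ in this basis. This gives (3).

Condition (3) is definable, so by (F1) we can choose $(S^1,\dots,S^d)$ as a definable function of $(\eta,x)$. For each $\eta$, the image of $X$ under this function has dimension at most $p$. By (F2), it is covered by $C\eta^{-p}$ sets of diameter at most $\eta$.

Classify each $x\in X$ by a covering set that contains its tuple, and by the dyadic intervals that contain the $d$ numbers $N_{S^i}(x)+\varepsilon\in[\varepsilon,3]$. The number of classes is at most
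$$C\eta^{-p}\log^d(1/\varepsilon)\le C\varepsilon^{-\theta}.$$
If $x$ and $x'$ are in the same class, (3) gives $\|\cdot\|_x\le2^{\kappa+2}d\,\|\cdot\|_{x'}$.

**Step 3: a cover with bounded overlap.** Choose $x_1,x_2,\ldots\in X$ successively, subject to $\|x_j-x_i\|_{x_i}>\frac14$ for $i<j$, for as long as possible. The chosen points in one class are $C$-bounded and $c$-separated in a single norm on $\mathbb R^d$, so there are at most $C$ of them. The process therefore stops after at most $C\varepsilon^{-\theta}$ points. The balls $\{y:\|y-x_j\|_{x_j}\le\frac14\}$ then cover $X$.

Let $B_j=\{y:\|y-x_j\|_{x_j}\le\frac12\}$. If $B_i$ meets $B_j$, then (2) shows that their norms agree within a factor of $3$. In the norm $\|\cdot\|_{x_j}$, the centers of all such $B_i$ lie within distance $2$ of $x_j$ and are $\frac1{12}$-separated. So $B_j$ meets at most $C$ other balls.

**Step 4: the measures.** By John's theorem, choose matrices $A_j$ with $|A_jy|\le\|y\|_{x_j}\le\sqrt d\,|A_jy|$. Then $\|A_j\|_{\rm op}\le2/\varepsilon$ and $B_j\subset\{|A_jy|\le\frac32\}$.

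Take smooth functions $\phi_j$, supported in $B_j$ and equal to $1$ on the concentric ball of radius $\frac14$. By mollifying, we may assume that their derivatives of each order are uniformly bounded in the coordinates $A_jy$. Put
$$\chi_j=\phi_j\prod_{i<j}(1-\phi_i).$$
These functions sum to $1$ on $X$. By Step 3, only boundedly many factors matter, and their norms are comparable. So $\chi_j$ also has uniformly bounded derivatives in the coordinates $A_jy$.

Since $X=-X$, the even parts of the $\chi_j$ also sum to $1$ on $X$. Each even part equals $\hat F_j(A_jy)$ for a real function $F_j$ with $|F_j(v)|\le C(1+|v|)^{-d-s-1}$.

Fix a probability density $\rho\asymp(1+|v|)^{-d-s-1}$ whose Fourier transform is supported in the unit ball. To obtain one, convolve $(1+|v|)^{-d-s-1}$ with a nonnegative band-limited Schwartz function. Choose $C_0$ so that $|F_j|\le C_0\rho$ for all $j$ and $\varepsilon$.

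Let $\omega_j^+$ and $\omega_j^-$ be the images under $A_j^\top$ of the measures with densities $C_0\rho+F_j$ and $C_0\rho$. Put $S_j=S(x_j)$. Property 1 holds by construction. Both transforms vanish unless $|A_jy|\le\frac32$, so (1) gives property 2. Property 3 follows from $\|A_j\|_{\rm op}\le2/\varepsilon$. ∎

### B.2 Correcting a discrepancy

For a signed measure $\lambda$ on $\mathcal Q$, put
$$\|\lambda\|_\varepsilon=\int(1+\varepsilon|g|)^s\,d|\lambda|(g).$$
This norm is submultiplicative under convolution. We write $[g]$ for the point mass at $g$, and regard measures on $\mathbb R^d$ as measures on $0\oplus\mathbb R^d$.

**Lemma B.3.** *Let $0<\varepsilon'\le\varepsilon\le\frac12$, $1\le\beta\le1/\varepsilon$ and $\|\lambda\|_\varepsilon<\infty$. There are positive measures $\gamma^\pm$ carried by $\{\beta M^\pm\}\oplus\mathbb R^d$, and a signed measure $\lambda'$, such that*
$$\hat\lambda=\hat\gamma^+-\hat\gamma^-+\hat\lambda'\quad\text{on }\Sigma_1,$$
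$$\|\gamma^\pm\|_{\varepsilon'}\le C\varepsilon'^{-\theta}\|\lambda\|_\varepsilon,\qquad\|\lambda'\|_{\varepsilon'}\le C\varepsilon'^{-\theta}\,\frac{\varepsilon'}\varepsilon\,\|\lambda\|_\varepsilon .$$

*Proof.* By (b), $\pi$ is injective on $J_S$ with uniformly bounded inverse. So for $g\in\mathcal Q$, the functional $\pi\zeta\mapsto\langle\zeta,g\rangle$ on $L_S$ is represented by a vector $w\in L_S$ with $|w|\le C|g|$. Put $R_Sg=g-(0\oplus w)$. It has the same matrix part as $g$ and is orthogonal to $J_S$.

Let $\xi\in\Sigma$. By (a), $\xi$ lies in one of the subspaces of the family. Choose $\zeta\in J_S$ with $\pi\zeta$ nearest to $\pi\xi$. Applying (b) to $\xi-\zeta$ gives
$$|\langle\xi,R_Sg\rangle|=|\langle\xi-\zeta,R_Sg\rangle|\le C|g|\operatorname{dist}(\pi\xi,L_S). \tag{4}$$

Apply Lemma B.2 at scale $\varepsilon'$. Fix $g\in\mathcal Q$, one of the measures $\omega=\omega_j^\pm$, and a sign $\sigma$. Put
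$$e=R_{S_j}\big(g-(\beta M^\sigma\oplus0)\big),\qquad a=1+\varepsilon|g|,\qquad t=C_1a\,\varepsilon'/\varepsilon .$$
The matrix part of $g-e$ is $\beta M^\sigma$. Note that $|g|+\beta\le a/\varepsilon$. For $C_1$ large enough, we therefore have $|g|,|e|\le t/\varepsilon'$. By (4), we also have $|\langle\xi,e\rangle|\le t$ whenever $\xi\in\Sigma$ and $\hat\omega(\pi\xi)\ne0$.

We next choose a real signed measure $\nu$ with $\hat\nu(\xi)=\exp(i\langle\xi,e\rangle)-1$ whenever $|\langle\xi,e\rangle|\le t$.

- If $t\ge1$, take $\nu=[e]-[0]$.
- If $t<1$, fix a real even $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-1,1]$. Every derivative of $x\mapsto\chi(x)(\exp(itx)-1)$ is $O(t)$. So this function is the Fourier transform of a real function $\varphi$ with $\int(1+|b|)^s|\varphi(b)|\,db\le Ct$. Let $\nu$ be the image of $\varphi(b)\,db$ under $b\mapsto be/t$. Then $\|\nu\|_{\varepsilon'}\le Ct$.

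In both cases, $\omega*[g]$ has the same Fourier transform on $\Sigma$ as
$$\omega*[g-e]\;+\;\omega*[g-e]*\nu. \tag{5}$$
The first term is positive and is carried by $\{\beta M^\sigma\}\oplus\mathbb R^d$. Its $\varepsilon'$-norm is at most $C(1+2t)^s\le Ca^s$. The second term has norm at most $Ct$ if $t<1$. If $t\ge1$, it equals $\omega*([g]-[g-e])$ and has norm at most $Ct^s$. Either bound is at most $Ca^s\varepsilon'/\varepsilon$.

Let $\lambda=\lambda^+-\lambda^-$ be the Jordan decomposition. On $\Sigma_1$, Lemma B.2 gives
$$\hat\lambda(\xi)=\sum_j\sum_{\sigma_1,\sigma_2\in\{\pm\}}\sigma_1\sigma_2\int\hat\omega_j^{\sigma_1}(\pi\xi)\,\exp(i\langle\xi,g\rangle)\,d\lambda^{\sigma_2}(g).$$
Apply (5) to each integrand with $\sigma=\sigma_1\sigma_2$. Let $\gamma^\sigma$ collect the first terms with sign $\sigma$, and let $\lambda'$ collect all second terms with their signs. The bounds follow by integrating $a^s$ and summing over $j$. ∎

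### B.3 Proof of Theorem B.1

Put $\tau=1/(4s)$ and $\varepsilon_{i+1}=\varepsilon_i^{1+\tau}$, with $\varepsilon_0$ small. Since $\theta=\tau/5$ and $1+\tau\le\frac54$, we have $\varepsilon_{i+1}^{-\theta}\le\varepsilon_i^{-\tau/4}$. Take either $\beta_i=1/\varepsilon_i$ for all $i$, or $\beta_i=1$ for all $i$.

Start from $\lambda_0=[M^-\oplus0]-[M^+\oplus0]$. Apply Lemma B.3 to $\lambda_i$ with parameters $(\varepsilon,\varepsilon',\beta)=(\varepsilon_i,\varepsilon_{i+1},\beta_i)$, obtaining $\gamma_i^\pm$ and $\lambda_{i+1}$. If $\varepsilon_0$ is small enough, then
$$\|\lambda_{i+1}\|_{\varepsilon_{i+1}}\le C\varepsilon_i^{3\tau/4}\|\lambda_i\|_{\varepsilon_i}\le(\varepsilon_{i+1}/\varepsilon_i)^{1/2}\|\lambda_i\|_{\varepsilon_i}.$$
Fix such an $\varepsilon_0$. Then $\|\lambda_i\|_{\varepsilon_i}=O(\varepsilon_i^{1/2})$ and $\|\gamma_i^\pm\|_{\varepsilon_{i+1}}=O(\varepsilon_i^{7/16})$.

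It follows that the positive measures
$$\Gamma^\pm=[M^\pm\oplus0]+\sum_{i\ge0}\gamma_i^\pm$$
are finite, and that their Fourier transforms agree on $\Sigma_1$. Evaluating at $\xi=0$ shows that their masses are equal. Normalize both and convolve them with $\rho$. This multiplies both transforms by $\hat\rho(\pi\xi)$, which vanishes on $\Sigma\setminus\Sigma_1$. The transforms now agree on all of $\Sigma$.

The choice $\beta_i=1$ gives $\beta^\pm\equiv1$. For the choice $\beta_i=1/\varepsilon_i$,
$$\int|v/\beta_i|^s\,d\gamma_i^\pm\le(\varepsilon_i/\varepsilon_{i+1})^s\,\|\gamma_i^\pm\|_{\varepsilon_{i+1}}=O(\varepsilon_i^{3/16}),$$
which is summable. The final convolution keeps this moment finite, because $\beta^\pm\ge1$ and $\rho$ has a finite $s$-th moment. ∎

### B.4 Proof of Theorem 1

Put $n=2m$, $p=n(r+1)$, $k=21sp$ and $\kappa=k+1-rn$. Then $\kappa>20sp$. For $S=(z_1,\dots,z_n)\in T^n$, let
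$$J_S=\operatorname{span}\{\partial^\alpha\tilde\Phi(z_i):i\le n,\ |\alpha|\le k\}.$$
Let $\Sigma$ be the set of all linear combinations of $n$ points of $\tilde\Phi(T)$. It has dimension at most $p$.

*Condition (b).* Since $k/r\le84sm$, we have $\binom{k+r}r\le(\mathrm e(k/r+1))^r\le(232sm)^r$. Hence
$$2n\Big(\tbinom{k+r}r+r\Big)\le8m(232sm)^r\le(250sm)^{r+1}\le d .$$
So Lemma A.3 applies to $2n$ points, and its second claim is (b).

*Condition (a).* Write $\xi=\zeta(\tilde\Phi)$, where $\zeta(F)=\sum_{i\le n}a_iF(z_i)$, and let $S=(z_i)$. By Lemma A.1 with order zero and Lemma A.3, every smooth $F$ satisfies
$$|\zeta(F)|=|\zeta(HF)|\le C|\pi\xi|\,\|F\|_{C^{rn}}. \tag{6}$$
Clearly $\xi\in J_S$, so assume $\eta=|S-S'|>0$. Let $g$ be a unit vector orthogonal to $J_{S'}$. Then $F=g\circ\Phi$ has bounded $C^{k+1}$ norm, and its derivatives up to order $k$ vanish at the points of $S'$.

Take a cutoff $\chi$ that equals $1$ within distance $\eta$ of these points and $0$ beyond distance $2\eta$, with $|\partial^\alpha\chi|\le C\eta^{-|\alpha|}$. Then $\langle\xi,g\rangle=\zeta(\chi F)$. Taylor's theorem gives $\|\chi F\|_{C^{rn}}\le C\eta^{k+1-rn}=C\eta^\kappa$. Applying (6) and taking the supremum over $g$ proves (a).

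Now take $g^\pm$ from Theorem B.1. Let $\mu^\pm$ be the law of $(\beta^\pm,u^\pm)$, where $u^\pm=-(M^\pm)^{-1}v^\pm/(2\beta^\pm)$. The characteristic function of the $m$ measurements at $a\in\mathbb R^m$ equals that of $g^\pm$ at $\sum_ia_i(\tilde x_i-\tilde x_i')\in\Sigma$. So the two laws agree. ∎

## C Proofs for Section 4

**Proof of Proposition 2.** Suppose $2m\le d$. Label the lists of $m$ pairs by distinct integers $S$. Let $J_S$ be the span of the differences $\tilde x-\tilde x'$ in list $S$, and let $\Sigma=\bigcup_SJ_S$.

The space $J_S+J_{S'}$ is spanned by the differences along a forest with at most $d$ edges. Their projections are linearly independent, so $\pi$ is injective on this space. There are finitely many such spaces, which gives (b). Condition (a) holds for every $\kappa$: if $\xi\in J_S$ and $S'\ne S$, then $|S-S'|\ge1$ and $\operatorname{dist}(\xi,J_{S'})\le|\xi|\le C|\pi\xi|$. Theorem B.1 now gives the first claim.

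Suppose $2m>d$. Fix $d$ pairs whose differences $\xi_i=\tilde x_i-\tilde x_i'$ project to a basis of $\mathbb R^d$. Any further pair, with difference $\xi_0$, gives a relation $\sum_{i=0}^da_i\pi\xi_i=0$ with $a_0=1$. For every user, the corresponding measurements $\psi_i$ satisfy
$$\sum_{i=0}^da_i\psi_i=\Big\langle\sum_{i=0}^da_i\xi_i,\;M\oplus0\Big\rangle .$$
Split the indices into sets $I$ and $I'$ of size at most $m$. The laws of $\sum_Ia_i\psi_i$ and $-\sum_{I'}a_i\psi_i$ are both observed. One is the translate of the other by the constant above, so this constant is determined.

Suppose two metrics give the same constants, and let $E$ be their difference. Choose $w$ so that $E\oplus w$ is orthogonal to $\xi_1,\dots,\xi_d$. The relations then make it orthogonal to every $\xi_0$. Quadratic spanning forces $E=0$. ∎

**Proof of Proposition 3.** For part 1, apply Lemma A.3 with $n=2m$ and $k=0$. It shows that $\pi$ is injective on the span of the differences $\tilde x_i-\tilde x_i'$. So for any $M'$, some $w$ makes $(M'-M)\oplus w$ orthogonal to all of them. Adding this vector to the user's score changes the metric to $M'$ and preserves the measurements.

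For part 2, fix $\ell=\lceil d/r\rceil$ distinct interior points $z_i$. Generically, the columns of the Jacobians of $\Phi$ at these points span $\mathbb R^d$. By the implicit function theorem, there are smooth maps $z_i(y)$, defined for small $y\in\mathbb R^d$, with $z_i(0)=z_i$ and
$$\sum_{i\le\ell}\big(\Phi(z_i(y))-\Phi(z_i)\big)=y .$$
For nearby $z,z'\in T$, put $y=\Phi(z')-\Phi(z)$. Ask one user the pair $(\Phi(z'),\Phi(z))$ and the $\ell$ pairs $(\Phi(z_i(y)),\Phi(z_i))$. Subtract the last $\ell$ measurements from the first. The ideal point cancels. Writing $q_M=\Phi^\top M\Phi$, what remains is the linear functional of $M$ given by
$$q_M(z')-q_M(z)-\Psi_M(y),\qquad\Psi_M(y)=\sum_i\big(q_M(z_i(y))-q_M(z_i)\big).$$
Suppose all these functionals vanish at a symmetric matrix $E$. Differentiating in $z'$ at $z'=z$ shows that $q_E-\nabla\Psi_E(0)^\top\Phi$ has zero gradient on $T$. Lemma A.2 gives $E=0$. Hence some $d(d+1)/2$ of the functionals determine $M$. ∎

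## D Proofs for Section 5

In this appendix $k=\lceil16\,d^{1/(r+1)}\rceil$. For $t\in(0,1)$, call $g\in\mathcal Q$ *$t$-flat* on a cube $U$ if, for some $a\in\mathbb R$,
$$\Pr_{z\sim{\rm Unif}(U)}\big[\,|g(\Phi(z))-a|\le t\,\big]\ge t^{1/(8k)} .$$
A panel is *$t$-bad* for $M$ if some unit $g\in W_M$ is $t$-flat on at least $k$ of its cubes. It is *good* for $M$ if there is $t_0>0$ such that it is not $t$-bad for any $t<t_0$.

### D.1 Scores are rarely flat

**Lemma D.1.** *For generic $\Phi$ and every nonzero symmetric $M$, fewer than $d^2$ panels fail to be good for $M$.*

*Proof.* Put $R=d^2$, $n=k^r$ and $N=Rkn$, and take $D\ge rN$. Give $P$ independent standard Gaussian coefficients. It suffices to prove the claim almost surely on each event $\mathcal E=\{\sup_T|\Phi|\le\Lambda\}$, where $\Lambda\ge1$ is an integer. Throughout, $t$ is small.

**Step 1: one point.** Let $g=A\oplus v$ be a unit vector. We claim that for $x\sim\mathcal N(x_0,\sigma^2I_d)$,
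$$\Pr\big[\,|x|\le\Lambda,\ |g(x)-a|\le t\,\big]\le C\sqrt t/\sigma, \tag{7}$$
uniformly in $g$, $a$ and $x_0$.

If $\|A\|_F\ge1/(8\Lambda)$, choose a unit vector $e$ with $|e^\top Ae|\ge1/(8\Lambda\sqrt d)$. Otherwise $|v|\ge\frac12$, and $e=v/|v|$ satisfies $\partial_eg\ge\frac14$ on the ball of radius $\Lambda$. In both cases, the set in (7) meets each line parallel to $e$ in length at most $C\sqrt t$. This proves (7).

**Step 2: many points.** Fix $Rk$ of the cubes. For each such cube $U$, fix a unit vector $g_U$ and a level $a_U$. A *configuration* consists of $n$ points in each of these cubes, so $N$ points in all. For the points in $U$, let
$$V_U=\det\big(z_i^\alpha\big)_{i\le n,\ \alpha\in\{0,\dots,k-1\}^r}.$$
Let $G$ be the covariance matrix of the values of one coordinate of $P$ at the $N$ points. We claim that
$$\sqrt{\det G}\ge c\prod_U|V_U|. \tag{8}$$
Up to a constant, the left side is the volume of the image of the unit ball of $\mathcal P_D$ under evaluation. For each $U$, take any combination of the monomials $z^\alpha$ above with coefficients in $[-1,1]$. The cubes are disjoint, so fixed cutoffs join these polynomials into one smooth function with bounded derivatives. By Lemma A.1, an element of $\mathcal P_D$ of norm at most $C$ takes the same $N$ values. The image of the ball of radius $C$ thus contains a set of volume $2^N\prod_U|V_U|$, which proves (8).

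Reveal the values of $\Phi$ at the $N$ points one at a time. Their conditional covariances are $\sigma_i^2I_d$, where $\prod_i\sigma_i=\sqrt{\det G}$. For a constant $C_2$, put
$$F_U=\{z\in U:|g_U(\Phi(z))-a_U|\le C_2t\}.$$
By (7) and (8), every fixed configuration satisfies
$$\Pr\big[\mathcal E,\text{ and each point lies in its }F_U\big]\le Ct^{N/2}\Big/\prod_U|V_U|. \tag{9}$$

**Step 3: from points to volumes.** The polynomial $V_U$ is nonzero and has degree at most $k-1$ in each variable. For any such polynomial $V$, the function $|V|^{-1/k}$ is integrable on the unit cube. Indeed, factor $V$ in one variable as its leading coefficient times $j\le k-1$ monic linear factors. By Hölder's inequality and $j/k<1$, the integral over that variable of the linear factors is bounded independently of the roots. Then apply induction to the leading coefficient.

By Markov's inequality, $|V_U|<t^{n/4}$ on at most a fraction $Ct^{n/(4k)}$ of $U^n$. Let $Q$ be the fraction of configurations in which $|V_U|\ge t^{n/4}$ for every $U$ and each point lies in its $F_U$. By (9) and Fubini's theorem, $\mathbb E[Q\mathbf 1_{\mathcal E}]\le Ct^{N/4}$.

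If every $F_U$ fills at least a fraction $t^{1/(8k)}$ of its cube, then
$$Q\ge\big(t^{n/(8k)}-Ct^{n/(4k)}\big)^{Rk}\ge c\,t^{N/(8k)} .$$
So the probability that this happens and $\mathcal E$ holds is at most $Ct^{N/8}$.

**Step 4: a union bound.** Suppose $\mathcal E$ holds and $R$ panels are $t$-bad for some $M$, normalized so that $\|M\|_F=1$. This is witnessed by:

- the matrix $M$;
- for each of these panels, a unit vector $(c_b,v_b)\in\mathbb R^{d+1}$, giving $g_b=c_bM\oplus v_b$;
- $k$ cubes from each of these panels, with a bounded level $a_U$ for each cube.

Round the continuous witnesses to $t$-nets of their spheres and intervals. This changes $g_b(\Phi(z))-a_U$ by $O(t)$, so the event of Step 3 occurs for the rounded witnesses when $C_2$ is large enough. There are at most $Ct^{-R(1+d+k)}$ rounded witnesses. The total probability is thus at most
$$Ct^{R(k^{r+1}/8-1-d-k)} .$$
Since $k^{r+1}\ge256d$ and $k^r\ge16$, we have $k^{r+1}/8\ge16d+k$. The exponent is therefore positive. By the Borel–Cantelli lemma, the following holds almost surely on $\mathcal E$: for all large $i$, no $M$ has $R$ panels that are $2^{-i}$-bad.

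**Step 5: all scales at once.** Fix such a $\Phi$, a matrix $M$ and a panel. By (F3), the set of $t$ for which the panel is $t$-bad is a finite union of points and intervals. So a panel that is not good is $t$-bad for every sufficiently small $t$. The existence of $R$ such panels would contradict Step 4. ∎

### D.2 Proof of Proposition 4

Let panel $b$ be good for $M$. Take $g\in W_M$ with $|g|$ large, and put $t=|g|^{-1/2}$. There are at least $48k$ cubes of the panel on which $g/|g|$ is not $t$-flat.

Let $x,x',x''$ be the items drawn from one such cube. Conditioning on $x'$ gives
$$\Pr\big[\,|g(x)-g(x')|\le|g|^{1/2}\,\big]\le t^{1/(8k)}=|g|^{-1/(16k)} .$$
The three score differences around the cycle sum to zero. Outside the event above, one of them is therefore at most $-|g|^{1/2}/2$. By Assumption 1, the corresponding answer is $+1$ with probability at most $C|g|^{-1/2}$.

So all three answers are $+1$ with probability at most $C|g|^{-1/(16k)}$. The cubes are independent given $g$, and hence $w_b(g)\le C|g|^{-3}$. Lemma D.1 bounds the number of remaining panels. ∎

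### D.3 Proof of Theorem 5

Let panel $b$ satisfy the bound in Proposition 4. The score difference in the last question is
$$\psi=2h(\mathcal Dg)_l+O(h^3|g|).$$
The function $2f-1$ is odd, bounded and $C^3$. Hence $2f(\psi)-1=2f'(0)\psi+O(|\psi|^3)$ on all of $\mathbb R$. By the conditional independence of the answers,
$$\mathbb E[Z\mid g]=\frac{w_b(g)\,(2f(\psi)-1)}h=4f'(0)\,w_b(g)(\mathcal Dg)_l+O\big(h^2w_b(g)(|g|+|g|^3)\big).$$
By Proposition 4, the error is $O(h^2)$ uniformly on $W_M$, and $w_b(g)\,g$ is bounded there. Therefore, for every population,
$$\mathbb E Z=4f'(0)\big(\mathcal D\,\mathbb E[w_b(g)\,g]\big)_l+O(h^2).$$
The matrix part of $\mathbb E[w_b(g)\,g]$ is $\mathbb E[w_b(g)\beta]\,M$. The function $w_b$ is continuous and positive, so $\mathbb E[w_b(g)\beta]\ge c\,\mu(\mathcal K)$.

Since $|Z|\le1/h$, Hoeffding's inequality and a union bound over the groups show that, with probability at least $1-\delta$,
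$$|\bar Z_{b,l}-\mathbb E\bar Z_{b,l}|\le\frac Ch\sqrt{\frac{\log(2/\delta)}K}\qquad\text{for all }b,l .$$
With $h=K^{-1/6}$, the bias and the fluctuation are both at most $CK^{-1/3}\sqrt{\log(2/\delta)}$. Applying $\mathcal D^{-1}$ and normalizing gives
$$\Big\|\hat M_b-\frac M{\|M\|_F}\Big\|_F\le\varrho:=\frac C{\mu(\mathcal K)}\cdot\frac{\sqrt{\log(2/\delta)}}{K^{1/3}}$$
for every such panel.

These panels form a strict majority. Each of their estimates therefore has median distance at most $2\varrho$ to all the estimates, and so does $\hat M$. Two majorities intersect, so $\hat M$ lies within $2\varrho$ of one of these estimates. It is thus within $3\varrho$ of $M/\|M\|_F$. ∎
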